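# A Sharp Nagumo Threshold for Stratified Necessary Conditions without Tempered Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stratified necessary conditions for differential inclusions require pseudo-Lipschitz continuity, with an integrable rank $k$, and tempered growth. They are false if the second hypothesis is deleted. We keep $k$ integrable and ask how far tempered growth can be abandoned. To each time $\tau$ we attach an index $\nu(\tau)$, which for constant radii is at most $\operatorname{ess\,lim\,sup}_{t\to\tau}|t-\tau|k(t)$. Let $\gamma<1$ be the ratio of the two radii in the tempered growth condition. If $\gamma(1+\nu(\tau))<1$ wherever that condition fails, the state constrained necessary conditions hold with finitely many additional costate jumps, each in the limiting normal cone to an explicit closed set.

The constant $1$ is exact. For every rank and radius function with $\gamma(1+\nu(\tau))>1$ at some time, we construct a differential equation for which the rule fails. It also fails in an example with equality. For weak minimizers, the rule holds for all problems of a given rank $k$, bounded away from zero, if and only if $k(t)=O(|t-\tau|^{-1})$ near every $\tau$. The same bound decides whether, in the original theorem without jumps, tempered growth can be replaced by the existence of local trajectories with nearby velocities through all nearby states.

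**Keywords:** Necessary Conditions, Differential Inclusions, State Constraints, Tempered Growth, Weak Minimizers.

## 1 Introduction

We study the optimal control problem

$$
(P)\quad\begin{cases}\text{Minimize }\ell(x(S),x(T))\ \text{ over }x\in W^{1,1}([S,T];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ (x(S),x(T))\in E,\\ h(t,x(t))\le 0\ \text{ for all }t\in[S,T].\end{cases}
$$

A solution of the inclusion is an *$F$-trajectory*, and it is *feasible* if it meets the other two constraints. In the stratified theory of Clarke [5, 6], a feasible trajectory $\bar x$ is compared only with those whose velocities lie in a prescribed open convex neighbourhood $R(t)$ of $\dot{\bar x}(t)$. The theory gives the Euler–Lagrange inclusion, transversality, and the Weierstrass condition on $R(t)$. Bettiol, Boccia and Vinter [3] extended it to problems with state constraints.

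Two hypotheses are placed on the dynamics, for $x,x'$ within a fixed distance $\epsilon$ of $\bar x(t)$ and for a.e. $t$. One is pseudo-Lipschitz continuity with an integrable rank $k$:

$$F(t,x)\cap R(t)\subset F(t,x')+k(t)|x-x'|\bar{\mathbb B}.\tag{1.1}$$

The other is *tempered growth*: for some $\gamma\in(0,1)$ and some integrable $r$ bounded away from zero,

$$\dot{\bar x}(t)+\gamma^{-1}r(t)\mathbb B\subset R(t),\qquad F(t,x)\cap\big(\dot{\bar x}(t)+r(t)\bar{\mathbb B}\big)\ne\emptyset .\tag{1.2}$$

Examples in [5, pp. 46–47] and [3, Example 1] show that (1.2) cannot simply be removed. Later work sharpens the Weierstrass condition [10] or treats mixed constraints [7, 11], but retains a hypothesis of this kind or assumptions that imply it.

What is true in its absence? In the example of [3] one has $\dot x_2=k(t)x_1$ with $k$ unbounded, so a bound on the velocity forces $x_1$ to vanish wherever $k$ blows up. This is a hidden state constraint, and one expects the costate to jump.

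Such jumps are familiar from the Dubovitskii–Milyutin theory of nonregular mixed constraints. Dmitruk and Osmolovskii [9] give an account of it, and a proof for one smooth inequality. Multipliers in $(L^\infty)^*$ are obtained in [2], and their degeneracy is studied in [1]. In these theories, smooth equality constraints are subject to a full rank or closed range hypothesis. Splitting a degenerate equality into two inequalities does not help, because their multipliers can cancel. Yet the hidden constraint above is an equality, and in general it can be any closed set.

We identify this set and prove a multiplier rule in which the jump belongs to its *limiting* normal cone (Thm. 2.1). We then show that the hypothesis of the rule cannot be improved (Thms. 2.3 and 2.4). For constant $r$, and a rank tending to infinity at the singular time $\tau$, the hypothesis reads

$$\gamma\Big(1+\operatorname*{ess\,lim\,sup}_{t\to\tau}|t-\tau|\,k(t)\Big)<1.\tag{1.3}$$

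To see where it comes from, consider a state that satisfies the hidden constraint at $\tau$ and is forced to drift at speed $r$. By time $t$ the drift may have displaced the velocity set by a further $r|t-\tau|k(t)$, and the total must stay below $r/\gamma$. The product $|t-\tau|k(t)$ is the one in Nagumo's uniqueness theorem [12]. We know of no earlier use of it as a threshold for necessary conditions.

The positive result is proved by modifying $F$ near the singular times so that (1.2) holds. The modification is not seen by trajectories that satisfy the hidden constraint and a suitably reduced velocity bound. The theorem of [3] can then be applied. As in Clarke's lifting [5], velocities are phased in gradually in order to preserve Lipschitz continuity.

**Notation.** $\mathbb B$ and $\bar{\mathbb B}$ are the open and closed Euclidean unit balls, and $e_i$ are the coordinate vectors. We write $d_A$ for the distance to $A$, with $d_\emptyset=+\infty$, and $a^+=\max\{a,0\}$. The symbols $N_A$ and $\partial$ denote the limiting normal cone and subdifferential [13, 14]. Put $I_\delta(\tau)=[\tau-\delta,\tau+\delta]\cap[S,T]$. Following [4, 14],

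$$\partial_x^>h(t,x)=\operatorname{co}\big\{\lim\nabla_xh(t_i,x_i):(t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\big\}.$$

The convex hull is not displayed in the definition in [3]. We use the theorem of that paper only in the standard, convexified form.

## 2 Stratified Necessary Conditions with Jumps

Let $\bar x$ be feasible, and let $R$ be a measurable multifunction with open convex values such that $\dot{\bar x}(t)\in R(t)$ a.e. We call $\bar x$ a *$W^{1,1}$ local minimizer w.r.t. $R$* if it minimizes the cost among the feasible trajectories in some $W^{1,1}$ neighbourhood of $\bar x$ that satisfy $\dot x(t)\in R(t)$ a.e.

Throughout, $k$ and $r$ are integrable functions with $k\ge k_0>0$ and $r\ge r_0>0$. The hypotheses involve constants $\epsilon>0$ and $\gamma\in(0,1)$.

**(H1)** $E$ is closed, and $\ell$ is Lipschitz near $(\bar x(S),\bar x(T))$.

**(H2)** $h$ is upper semicontinuous near the graph of $\bar x$, and $h(t,\cdot)$ is Lipschitz on $\bar x(t)+\epsilon\bar{\mathbb B}$ with a constant $k_h$ independent of $t$.

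**(H3)** $F$ is $\mathcal L\times\mathcal B$ measurable, and $F(t,\cdot)$ has closed graph over $\bar x(t)+\epsilon\bar{\mathbb B}$. Empty values are allowed.

**(H4)′** For a.e. $t$, all $x,x'\in\bar x(t)+\epsilon\bar{\mathbb B}$ and all $u\in F(t,x)$,
$$u+k(t)|x-x'|\bar{\mathbb B}\subset R(t)\quad\Longrightarrow\quad d_{F(t,x')}(u)\le k(t)|x-x'|.$$

**(H5)′** $\dot{\bar x}(t)+\gamma^{-1}r(t)\mathbb B\subset R(t)$ a.e.

Hypothesis (H4)′ follows from (1.1), and (H5)′ is only the first half of (1.2). To record how the second half fails, define

$$\rho(t,\xi)=d_{F(t,\bar x(t)+\xi)}(\dot{\bar x}(t)),\qquad D_\delta(\tau)=\{\xi\in\epsilon\bar{\mathbb B}:\rho(t,\xi)\le r(t)\text{ for a.e. }t\in I_\delta(\tau)\}.$$

A time $\tau$ is *singular* if none of the sets $D_\delta(\tau)$, $\delta>0$, is a neighbourhood of $0$. Let $Z$ be the set of singular times. Lemma 4.3 will show that $Z$ is empty exactly when the second half of (1.2) holds for some $\epsilon$. It will also show that, at an isolated point of $Z$, any two of the closed sets $D_\delta(\tau)$ with $\delta$ small agree near $0$. We write $D(\tau)$ for any one of them.

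The *Nagumo index* depends only on $k$ and $r$:

$$\nu(\tau)=\lim_{\sigma\downarrow0}\ \operatorname*{ess\,lim\,sup}_{t\to\tau}\ \frac{k(t)}{r(t)}\left|\int_\tau^t\min\{r(s),\sigma k(s)\}\,ds\right|\ \in[0,\infty].\tag{2.1}$$

The limit in $\sigma$ is monotone, hence an infimum.

**Theorem 2.1 (Necessary conditions with jumps).** *Let $\bar x$ be a $W^{1,1}$ local minimizer for $(P)$ w.r.t. $R$. Assume (H1)–(H3), (H4)′, (H5)′ and*

$$\gamma(1+\nu(\tau))<1\quad\text{for every }\tau\in Z.\tag{N}$$

*Then $Z$ is finite. There are $p\in W^{1,1}$, $\lambda\ge0$, a finite nonnegative Borel measure $\mu$, a $\mu$-integrable function $m$ and vectors $\zeta_\tau$, $\tau\in Z$, such that, with*

$$q(t)=p(t)+\int_{[S,t]}m\,d\mu+\sum_{\tau\in Z,\ \tau\le t}\zeta_\tau,$$

*the following hold:*

(i) $\lambda+\|p\|_{L^\infty}+\|\mu\|_{TV}+\sum_\tau|\zeta_\tau|=1$;

(ii) $\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}$ *a.e.*;

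(iii) $(p(S),-q(T))\in\lambda\,\partial\ell(\bar x(S),\bar x(T))+N_E(\bar x(S),\bar x(T))$;

(iv) $q(t)\cdot\dot{\bar x}(t)\ge q(t)\cdot v$ *for all* $v\in F(t,\bar x(t))\cap R(t)$, *a.e.*;

(v) $m(t)\in\partial_x^>h(t,\bar x(t))$ $\mu$-*a.e., and* $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$;

(vi) $\zeta_\tau\in N_{D(\tau)}(0)$ *for every* $\tau\in Z$.

When $Z=\emptyset$, these are the conditions of [3]. As with an explicit state constraint, they may degenerate if a singular time is an endpoint at which the state is fixed.

For constant $r$, the index does not depend on the value of $r$, and it is controlled by

$$c(\tau)=\operatorname*{ess\,lim\,sup}_{t\to\tau}|t-\tau|\,k(t).$$

Indeed, the integrand in (2.1) lies between $\min\{r,\sigma k_0\}$ and $r$. So $\nu(\tau)\le c(\tau)$, and the two are finite together. They are equal if $k(t)\to\infty$ as $t\to\tau$. If $k$ is monotone on each side of $\tau$, integrability gives $c(\tau)=0$. Thus, for constant $r$ and piecewise monotone $k$, condition (N) is automatic.

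The bounded slope version of the theory [3, Cor. 2.2] requires $R(t)$ to contain a ball of radius proportional to $k(t)$. That requirement can be relaxed in the same way.

**Corollary 2.2.** *Thm. 2.1 remains true if (H4)′ is replaced by the condition that, for a.e. $t$,*

$$|x-\bar x(t)|<\epsilon,\quad v\in F(t,x)\cap R(t),\quad(\eta,\pi)\in N_{\operatorname{Gr}F(t,\cdot)}(x,v)\quad\Longrightarrow\quad|\eta|\le k(t)|\pi|.$$

For instance, take constant radii and an equality constraint $g(t,x,\dot x)=0$, with $g$ measurable in $t$ and $C^1$ in $(x,v)$. Suppose that, on the region concerned, $g_x$ is bounded and $|g_v^T\pi|\ge|t-\tau|^a|\pi|$ for all $\pi$, where $0<a<1$. The slope condition then holds with $k$ a multiple of $|t-\tau|^{-a}$, and (N) is satisfied although $g_v$ may lose rank at $\tau$.

The next theorem shows that the threshold is exact for each individual pair $(k,r)$.

**Theorem 2.3 (Sharpness).** *Let $k$, $r$ and $\gamma$ satisfy $\gamma(1+\nu(\tau))>1$ at some time $\tau$, and let $n\ge2$. There is a single-valued $F$, measurable in $t$ and $k(t)$-Lipschitz on $\mathbb R^n$, with the following properties for $\bar x\equiv0$ and $R(t)=\gamma^{-1}r(t)\mathbb B$.*

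(a) *$Z=\{\tau\}$ and $N_{D(\tau)}(0)=\mathbb Re_1$.*

(b) *$\bar x$ is the only $F$-trajectory with $|\dot x|\le\gamma^{-1}r$ a.e.*

(c) *Take free endpoints, $h\equiv-1$ and the cost $\omega\cdot x(T)$, with any $\omega\in\mathbb R^n$. Then (i)–(v) force $\lambda>0$ and $\zeta_\tau=-\lambda\omega$.*

*In particular, the assertions of Thm. 2.1 fail whenever $\omega\notin\mathbb Re_1$.*

So above the threshold, every direction of jump is needed for some cost. Example 2 below shows that equality cannot be allowed in (N) either. We do not classify the individual pairs $(k,r)$ at equality.

For weak minimizers there is no borderline case. Call $\bar x$ a *weak minimizer of rank $k$* if, for some constant $R_0>0$, it is a $W^{1,1}$ local minimizer w.r.t. $R(t)=\dot{\bar x}(t)+R_0\mathbb B$, and (H1)–(H3) and (H4)′ hold.

We also consider a dynamic substitute for tempered growth. Call $F$ *traversable* along $\bar x$ if, for every $\tau\in[S,T]$ and $\eta>0$, there is $\delta>0$ such that each $\xi\in\delta\mathbb B$ admits an $F$-trajectory on $I_\delta(\tau)$ with

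$$x(\tau)=\bar x(\tau)+\xi,\qquad|\dot x-\dot{\bar x}|\le\eta\ \text{ a.e.}$$

**Theorem 2.4 (Weak minimizers).** *For an integrable $k\ge k_0>0$, the following are equivalent.*

(a) *$c(\tau)<\infty$ for every $\tau\in[S,T]$.*

(b) *In every problem $(P)$, each weak minimizer of rank $k$ satisfies the assertions of Thm. 2.1 for all sufficiently small constants $r>0$.*

(c) *In every problem $(P)$, each weak minimizer of rank $k$ along which $F$ is traversable satisfies (i)–(v) with no jumps $\zeta_\tau$.*

*If (a) fails, then (b) fails for a linear differential equation in $\mathbb R^2$, and (c) fails for a compact convex valued inclusion in $\mathbb R^4$. Both are globally $k(t)$-Lipschitz, with linear cost and no state constraint.*

Higher integrability does not imply (a). On $[0,1]$, the function $k=1+\sum_{j\ge1}4^j\mathbf 1_{[2^{-j},\,2^{-j}+2^{-j^2-j}]}$ belongs to every $L^s$ with $s<\infty$, yet $c(0)=\infty$.

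## 3 Counter Examples and Discussion

In this section $\bar x\equiv0$ and $h\equiv-1$, so that $\mu=0$.

**Example 1 (The jump rule at work).** The problem in [3, Example 1] is to minimize $-x_2(1)$ subject to $\dot x_1=0$, $\dot x_2=k(t)x_1$ and $x_2(0)=0$. Take $k(t)=|t-\frac12|^{-1/2}$ and constant radii. As shown there, $\bar x$ is a weak minimizer with no nontrivial multipliers of the usual kind.

Here $Z=\{\frac12\}$, $\nu(\frac12)=0$, and $D(\frac12)$ is locally the line $\xi_1=0$. Up to normalization, Thm. 2.1 is satisfied by

$$\lambda=1,\qquad p(t)=\Big(-\int_0^tk,\ 1\Big),\qquad\zeta_{1/2}=\Big(\int_0^1k,\ 0\Big).$$

More generally, let $C$ be any closed set with $0$ on its boundary. With the same $k$, take $\dot y=0$, $\dot z=k(t)d_C(y)$, free endpoints and a Lipschitz cost $f(y(1))$. Then $D(\frac12)$ is locally $C\times\mathbb R$, and $\bar x$ is a weak minimizer exactly when $0$ is a local minimizer of $f$ on $C$. Conditions (i)–(vi) reduce to $0\in\partial f(0)+N_C(0)$. If $C$ is the union of the two coordinate axes in the plane, convexifying the normal cone would make this condition vacuous.

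**Example 2 (Failure at equality).** Fix $\gamma\in(0,1)$. On $[0,1]$ put $r\equiv1$, $c=\gamma^{-1}-1$ and $\Gamma=\bigcup_{j\ge1}[2^{-j},2^{-j}+4^{-j}]$. Minimize $x_2(1)$, with free endpoints, subject to

$$\dot x_1=\min\{1,t^{-1/2}|x_2|\}+\frac ct\,\mathbf 1_\Gamma(t)|x_1|,\qquad\dot x_2=0.$$

The rank $k(t)=t^{-1/2}+c\,\mathbf 1_\Gamma(t)/t$ is integrable. We have $Z=\{0\}$, $N_{D(0)}(0)=\mathbb Re_1$ and $\nu(0)=c$. Thus $\gamma(1+\nu(0))=1$.

Let $x$ be a trajectory with $|\dot x|<\gamma^{-1}$ a.e. Letting $t\to0$ in $\Gamma$ gives $x_1(0)=0$. If $x_2\ne0$, then $x_1(t)\ge t$ for $t\le x_2^2$. Hence $\dot x_1\ge1+c=\gamma^{-1}$ a.e. on $\Gamma\cap[0,x_2^2]$, which is impossible. So $\bar x$ is a minimizer w.r.t. $\gamma^{-1}\mathbb B$.

Conditions (ii) and (iii) give $|\dot p|\le k|q_1|$, $p(0)=0$ and $q(1)=-\lambda e_2$, where $q=p+\zeta_0$. By Gronwall's inequality $q_1\equiv0$. Therefore $p\equiv0$ and $\zeta_0=-\lambda e_2$. Now (vi) forces $\lambda=0$, contrary to (i).

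**Example 3 (Proof of Thm. 2.3).** Choose a finite $\nu'$ with $\gamma^{-1}-1<\nu'<\nu(\tau)$. Then choose $\theta\in(0,1)$ with

$$1+(1-\theta)\nu'-\theta>\gamma^{-1}.\tag{3.1}$$

Put $a_j(t)=|\int_\tau^t\min\{r,k/j\}|$. By (2.1), there are sets $\Gamma_j\subset I_{1/j}(\tau)$ of positive measure on which $ka_j\ge\nu'r$. Passing to subsets, we may assume that $k/r$ is bounded on each $\Gamma_j$. Since $a_j\le\|k\|_{L^1}/j$,

$$k/r\ge j\nu'/\|k\|_{L^1}\quad\text{on }\Gamma_j.\tag{3.2}$$

Let $\Gamma=\bigcup_j\Gamma_j$ and write $x=(x_1,y)\in\mathbb R\times\mathbb R^{n-1}$. Define $F(t,x)=\{\phi(t,x)e_1\}$, where

$$\phi(t,x)=\min\big\{r(t),\ \theta k(t)(|y|-|t-\tau|)^+\big\}+\mathbf 1_\Gamma(t)\big((1-\theta)k(t)|x_1|-\theta r(t)\big)^+ .$$

The function $\phi(t,\cdot)$ is nonnegative and $k(t)$-Lipschitz. For $t\ne\tau$ it vanishes near $x=0$. Also $\rho=\phi$.

*(a)* If $\xi_1=0$, then $\phi(t,\xi)\le r(t)$ for all $t$. If $\xi_1\ne0$, then (3.2) gives $\phi(t,\xi)>r(t)$ on $\Gamma_j$ for all large $j$. Hence $D_\delta(\tau)=\{\xi\in\epsilon\bar{\mathbb B}:\xi_1=0\}$ for every $\delta$.

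Any other time has a neighbourhood that meets only finitely many $\Gamma_j$. On that neighbourhood the second term of $\phi$ vanishes for all small $\xi$, so the time is not singular.

*(b)* Let $x$ be a trajectory with $|\dot x|\le\gamma^{-1}r$. Then $y$ is constant, and $(1-\theta)|x_1|\le(\gamma^{-1}+\theta)r/k$ a.e. on $\Gamma_j$. By (3.2) and continuity, $x_1(\tau)=0$. If $y=0$, uniqueness for the differential equation gives $x\equiv0$.

Suppose $y\ne0$, and take $j$ with $1/j\le\theta|y|/2$. On $I_{1/j}(\tau)$ the first term of $\phi$ is at least
$$\min\{r,\theta k|y|/2\}\ge\min\{r,k/j\}.$$
Consequently $|x_1|\ge a_j$ on this interval. For large $j$, (3.2) shows that the first term equals $r$ on $\Gamma_j$. Thus, a.e. on $\Gamma_j$,

$$\dot x_1\ge r+(1-\theta)ka_j-\theta r\ge\big(1+(1-\theta)\nu'-\theta\big)r>\gamma^{-1}r$$

by (3.1). This is a contradiction.

*(c)* For $t\ne\tau$, the normal cone to the graph at $(0,0)$ is $\{0\}\times\mathbb R^n$. So (ii) gives $\dot p=0$, and (iii) gives $p(S)=0$ and $q(T)=-\lambda\omega$. Hence $p\equiv0$ and $\zeta_\tau=-\lambda\omega$. By (i), $\lambda>0$. ∎

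Two variants of this example are informative. First, intersect $F$ with $\gamma^{-1}r(t)\bar{\mathbb B}$. This preserves (H4)′, $Z$ and $D(\tau)$, and makes $\bar x$ a global minimizer. The failure is therefore not confined to restricted notions of minimality.

Second, consider $\tilde F=\{\phi e_2\}$. It has the same function $\rho$ as $F$, and agrees with $F$ near $\bar x(t)$ for a.e. $t$. But every $\tilde F$-trajectory with $x_1(\tau)=0$ satisfies $|\dot x|\le r$. By Lemma 4.2 below, applied with $R=\mathbb R^n$, jumps in $\mathbb Re_1$ always suffice for $\tilde F$, whereas $F$ needs all of $\mathbb R^n$. Above the threshold, then, the smallest valid cone of jumps is not determined by $\rho$ and the germs of the multifunction along $\bar x$.

For the last two examples, suppose that $c(\tau)=\infty$. We can then choose numbers $t_j>0$, $j\ge1$, with $2t_{j+1}<t_j$ and $k_0t_1\le1$, and sets $\Gamma_j$ of positive measure, all on the same side of $\tau$, such that

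$$t_j\le|t-\tau|\le2t_j\ \text{ and }\ t_jk(t)\ge4^j\ \text{ on }\Gamma_j,\qquad k\text{ is bounded on each }\Gamma_j.\tag{3.3}$$

To do so, intersect the set $\{|t-\tau|k(t)\ge2\cdot4^j\}$ with a sufficiently small dyadic interval that it meets in positive measure, and then with a sublevel set of $k$. Put $\Gamma=\bigcup_j\Gamma_j$ and $R(t)\equiv\mathbb B$.

**Example 4 (Failure of Thm. 2.4(b)).** Minimize $x_2(T)$, with free endpoints, subject to

$$\dot x_1=\tfrac12\big(k_0x_2+k(t)\mathbf 1_\Gamma(t)x_1\big),\qquad\dot x_2=0.$$

This system has rank $k$. For every constant $r>0$ we have $Z=\{\tau\}$, and $D(\tau)$ is locally the line $\xi_1=0$.

A trajectory with bounded velocity has $x_1(\tau)=0$, by (3.3). Variation of constants then gives
$$|x_1(t)|\ge\tfrac12k_0e^{-\|k\|_{L^1}}|x_2|\,|t-\tau|.$$
By (3.3) again, the velocity is unbounded unless $x_2=0$. So $\bar x$ is a weak minimizer.

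Conditions (ii) and (iii) give $|\dot p|\le k|q_1|$, $p(S)=0$ and $q(T)=-\lambda e_2$. Apply Gronwall's inequality forward on $[S,\tau)$ and backward on $[\tau,T]$ to obtain $q_1\equiv0$. Thus $p\equiv0$ and $\zeta_\tau=-\lambda e_2$, so (i) and (vi) are incompatible.

**Example 5 (Failure of Thm. 2.4(c)).** Here every nearby state at time $\tau$ lies on a trajectory with small velocity, and still there are no multipliers. Take $\tau=0$ and suppose that the $\Gamma_j$ lie to its right. In the other case use the time-reversed construction.

For $u\in\mathbb R$, let $\psi_j(u)$ be the distance from $|u|$ to the complement of $(2^{-j-1},2^{-j+1})$. These functions are $1$-Lipschitz and satisfy $\psi_j(u)\le|u|$. For each $u$, at most one $\psi_j(u)$ with even index and one with odd index are nonzero. Moreover,

$$\psi_j(u)\ge2^{-j-2}\quad\text{if }\ \tfrac34\,2^{-j}\le|u|\le\tfrac32\,2^{-j}.\tag{3.4}$$

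Let $[j]\in\{0,1\}$ be the parity of $j$, and put $\beta=k_0/4$. For the state $x=(u,y_0,y_1,z)$, define $F$ by

$$\dot u=0,\qquad|\dot y_i|\le\beta\sum_{j:\,[j]=i}\mathbf 1_{[0,t_j]}(t)\,\psi_j(u)\quad(i=0,1),$$
$$\dot z=\frac{k(t)}4\sum_j\mathbf 1_{\Gamma_j}(t)\big(\beta t_j\psi_j(u)-|y_{[j]}|\big)^+ .$$

The values are compact and convex. The Lipschitz rank is at most $2\beta+\frac14k(1+\beta t_1)\le k$. We minimize $u(T)$ subject to $y_0(T)=y_1(T)=0$, with free initial state.

*Traversability.* Given any state at time $0$, move each $y_i$ away from zero at full speed. Then $|y_{[j]}|\ge\beta t_j\psi_j(u)$ on $\Gamma_j$. So $\dot z=0$ and $|\dot x|\le2\beta|u|$ on the whole interval.

Any other time has a neighbourhood that meets only finitely many $\Gamma_j$. There, holding $y_0$ and $y_1$ constant gives $|\dot x|\le C|u|$, with $C$ depending only on the neighbourhood. Hence $F$ is traversable.

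*Minimality.* Let $x$ be feasible with $0<|u|\le\frac34$, and choose $j$ as in (3.4). No other index of the same parity has a nonzero $\psi$ at $u$, so $y_{[j]}$ is constant on $[t_j,T]$. The terminal constraint makes it zero there. On $\Gamma_j$ we obtain
$$\dot z\ge\tfrac14\,\beta\,4^j\,2^{-j-2}=\beta\,2^{j-4},$$
which exceeds $1$ when $|u|$ is small. Thus every nearby feasible trajectory with $|\dot x|<1$ has $u=0$, and $\bar x$ is a weak minimizer.

*Absence of multipliers.* For $t\ne0$, only finitely many indices contribute to $F(t,\cdot)$, so $F(t,\cdot)\equiv\{0\}$ near the origin. In the absence of jumps, (ii) makes $q=p$ constant. It is zero because the initial state is free. The $u$-component of the terminal condition gives $\lambda=0$, contrary to (i).

## 4 Proofs of Thm. 2.1, Cor. 2.2 and Thm. 2.4

We use the following known result.

**Proposition 4.1 ([3, Thm. 2.1]).** *Let $\bar x$ be a $W^{1,1}$ local minimizer w.r.t. $R$. Assume that $F$ has nonempty values and that (H1)–(H3), (1.1) and (1.2) hold. Then (i)–(v) hold with no terms $\zeta_\tau$.*

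In [3] the first ball in (1.2) is closed. This makes no difference, since $\gamma$ may be increased.

By a translation we assume from now on that $\bar x\equiv0$. The first lemma adds constraints at intermediate times. Conditions of this type are classical [8]. We include the reduction because it must respect the radius multifunction.

**Lemma 4.2.** *Add to $(P)$ finitely many constraints $x(\tau_j)\in C_j$, where the $C_j$ are closed and contain $0$. If $\bar x$ is a $W^{1,1}$ local minimizer w.r.t. $R$ for this problem, and the data satisfy the hypotheses of Prop. 4.1, then (i)–(v) hold with jumps $\zeta_j\in N_{C_j}(0)$ at the times $\tau_j$.*

*Proof.* Let $\chi_j=\mathbf 1_{[S,\tau_j)}$ for $j=1,\dots,J$. Adjoin states $y_j$ with
$$\dot y_j=\chi_j\dot x,\qquad y_j(S)=x(S),\qquad y_j(T)\in C_j.$$
Then $y_j(T)=x(\tau_j)$. The new velocity set is $L(t)F(t,x)$, where $L(t)v=(v,\chi_1v,\dots,\chi_Jv)$. We have $L^TL=\varkappa^2I$ with $\varkappa^2=1+\sum_j\chi_j$.

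Take $\{z:\varkappa^{-2}L^Tz\in R(t)\}$ as the new radius set. It contains $Lv$ exactly when $v\in R(t)$, and it contains $\gamma^{-1}\varkappa r\mathbb B$. So Prop. 4.1 applies, with $\varkappa k$ and $\varkappa r$ in place of $k$ and $r$.

If $A$ is an injective linear map and $C$ is closed, then $z\in N_{AC}(Ac)$ implies $A^Tz\in N_C(c)$. Apply this to the new graph. The costate of $y_j$ is then a constant, which we call $-\zeta_j$. If $p_x$ is the costate of $x$ and $p=p_x-\sum_j\zeta_j$, then (ii) and (iv) hold with
$$p_x+\int_{[S,t]}m\,d\mu-\sum_j\chi_j\zeta_j=p+\int_{[S,t]}m\,d\mu+\sum_{\tau_j\le t}\zeta_j=q.$$
The new endpoint set is an injective linear image of $E\times\prod_jC_j$. The same rule therefore gives (iii) and $\zeta_j\in N_{C_j}(0)$. Condition (v) is unchanged. The multipliers are not all zero, so they can be scaled to satisfy (i). ∎

For the next two lemmas assume (H3), (H4)′ and (H5)′, and put $\hat\rho=\min\{\rho,\gamma^{-1}r\}$.

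**Lemma 4.3.**

(a) *For a.e. $t$, the function $\hat\rho(t,\cdot)$ is $k(t)$-Lipschitz on $\epsilon\bar{\mathbb B}$ and vanishes at $0$.*

(b) *The sets $D_\delta(\tau)$ and $Z$ are closed. If $K\subset[S,T]\setminus Z$ is compact, there is $\epsilon'>0$ such that, for a.e. $t\in K$, $\rho(t,\cdot)\le r(t)$ on $\epsilon'\bar{\mathbb B}$.*

(c) *If $I_\delta(\tau)\cap Z=\{\tau\}$ and $0<\delta'<\delta$, then $D_\delta(\tau)$ and $D_{\delta'}(\tau)$ agree near $0$.*

(d) *A time near which $k/r$ is essentially bounded is not singular. A singular time with finite index is isolated in $Z$.*

*Proof.* (a) Fix $t$. If $\rho(\xi)+k|\xi-\xi'|<\gamma^{-1}r$, apply (H4)′ to a point of least norm in $F(\xi)$. This gives $\rho(\xi')\le\rho(\xi)+k|\xi-\xi'|$. In the opposite case, $\hat\rho(\xi')\le\gamma^{-1}r\le\hat\rho(\xi)+k|\xi-\xi'|$.

(b) The inequalities $\rho\le r$ and $\hat\rho\le r$ are equivalent, so $D_\delta(\tau)$ is closed by (a). Using a countable dense subset, we can choose one exceptional null set for all its points. Since $D_{\delta/2}(\tau')\supset D_\delta(\tau)$ when $|\tau'-\tau|\le\delta/2$, the set $Z$ is closed. The last assertion follows by taking a finite cover of $K$.

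(c) Apply (b) to the closure of $I_\delta(\tau)\setminus I_{\delta'}(\tau)$.

(d) The first assertion follows from $\hat\rho(t,\xi)\le k(t)|\xi|$. If $\nu(\tau)<\infty$, there are $C,\sigma>0$ with $k/r\le C/|\int_\tau^t\min\{r,\sigma k\}|$ a.e. near $\tau$. So $k/r$ is essentially bounded near every sufficiently close time other than $\tau$. ∎

The next lemma restores tempered growth while leaving $F$ unchanged wherever it already has a small velocity.

**Lemma 4.4.** *Let $W\subset[S,T]$ be measurable, $\alpha>0$ and $M=(1+\alpha)/\alpha$. Let $w>0$ be measurable on $W$, with $(1+3\alpha)w\le\gamma^{-1}r$ a.e. There is an $\mathcal L\times\mathcal B$ measurable multifunction $G$ on $W\times\epsilon\bar{\mathbb B}$ such that, for a.e. $t\in W$, $G(t,\cdot)$ has closed graph and, for all $x,x'\in\epsilon\bar{\mathbb B}$:*

(a) *$G(t,x)=F(t,x)$ if $\rho(t,x)\le w(t)$;*

(b) $G(t,x)\cap(1+\alpha)w(t)\bar{\mathbb B}\ne\emptyset$;

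(c) $G(t,x)\cap(1+2\alpha)w(t)\mathbb B\subset G(t,x')+3Mk(t)|x-x'|\bar{\mathbb B}$.

*Proof.* Suppress $t$, and define
$$e(x)=\min\{(\rho(x)-w)^+,\alpha w\},\qquad s(x,u)=M\min\big\{e(x),\ ((1+2\alpha)w-|u|)^+\big\}.$$
By Lemma 4.3(a), $e$ is $k$-Lipschitz. Put
$$G_0(x)=\bigcup_{u\in F(x)}\big(u+s(x,u)\bar{\mathbb B}\big),\qquad G(x)=\begin{cases}G_0(x)&\text{if }e(x)<\alpha w,\\ G_0(x)\cup\{0\}&\text{if }e(x)=\alpha w.\end{cases}$$

The graph of $G$ is closed, because $s$ is bounded and continuous, $F$ has closed graph, and $\{e=\alpha w\}$ is closed. For measurability, take a Castaing representation $\{u_i\}$ of $F$ on its measurable domain. There $d_{G_0}(v)=\inf_i(|v-u_i|-s(x,u_i))^+$, which is measurable in $(t,x)$.

If $\rho(x)\le w$, then $e(x)=0$, which gives (a). If $\rho(x)<(1+\alpha)w$, then (b) follows from $F(x)\subset G(x)$. Otherwise $0\in G(x)$, and (b) again holds.

For (c), take $v\in G(x)$ with $|v|<(1+2\alpha)w$, and write $\Delta=k|x-x'|$. There are three cases.

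*A. $\Delta>\alpha w$.* By (b), $d_{G(x')}(v)\le(2+3\alpha)w\le3M\Delta$.

*B. $\Delta\le\alpha w$ and $v\in G_0(x)$.* Choose $u\in F(x)$ with $|v-u|\le s(x,u)$. Either $s(x,u)>0$ or $u=v$, and in both cases $|u|<(1+2\alpha)w$. Hence $u+\Delta\bar{\mathbb B}\subset(1+3\alpha)w\mathbb B\subset R$. By (H4)′, there is $u'\in F(x')$ with $|u-u'|\le\Delta$. Then $|s(x,u)-s(x',u')|\le M\Delta$, so $d_{G(x')}(v)\le(1+M)\Delta$.

*C. $v=0$ and $e(x)=\alpha w$.* If $e(x')=\alpha w$, then $v\in G(x')$. Otherwise, there is $u'\in F(x')$ with $|u'|<(1+\alpha)w=M\alpha w$. For this point $s(x',u')=Me(x')$. Therefore
$$d_{G(x')}(0)\le(|u'|-Me(x'))^+\le M\big(e(x)-e(x')\big)\le M\Delta.\qquad∎$$

### Proof of Thm. 2.1

By (N) and Lemma 4.3, $Z$ is compact and discrete, hence finite.

**Step 1: a reduced velocity bound.** Choose $\nu'>0$ with $\gamma(1+\nu')<1$ and $\nu(\tau)<\nu'$ for all $\tau\in Z$. Choose $\alpha>0$ so that $\kappa=1+3\alpha$ satisfies $\kappa(1+\kappa^2\nu')\le\gamma^{-1}$.

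Next choose $\sigma\in(0,\epsilon]$ and $\delta_0>0$ so that the intervals $I_{\delta_0}(\tau)$, $\tau\in Z$, are disjoint and the following holds on each of them. With
$$b=\min\{r,\sigma k\},\qquad a(t)=\Big|\int_\tau^tb\Big|,$$
we have
$$ka\le\nu'r\ \text{ a.e.},\qquad1+\kappa^2\int_{I_{\delta_0}(\tau)}k\le\kappa.$$
This is possible by (2.1) and the integrability of $k$.

Take $D(\tau)=D_{\delta_0}(\tau)$, and put $w=b+\kappa^2ka$ on $I_{\delta_0}(\tau)$. Since $a$ increases with the distance from $\tau$ on each side,

$$\min\{r_0,\sigma k_0\}\le w,\qquad\kappa w\le\gamma^{-1}r,\qquad\Big|\int_\tau^tw\Big|\le\kappa\,a(t).\tag{4.1}$$

**Step 2: an auxiliary inclusion.** Fix $0<\delta<\min\{\delta_0,\gamma,1-\gamma\}$, and let $W=\bigcup_{\tau\in Z}I_\delta(\tau)$. By Lemma 4.3(b), there is $\epsilon_\delta\in(0,\sigma]$ such that $\rho(t,\cdot)\le r(t)$ on $\epsilon_\delta\bar{\mathbb B}$ for a.e. $t\notin W$.

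For $|x|\le\epsilon_\delta$, let $G$ be given by Lemma 4.4 on $W$, and let $G=F$ off $W$. Set $G=\{0\}$ for $|x|>\epsilon_\delta$ and at the exceptional times. Define

$$(R_\delta,r_\delta)=\begin{cases}\big((1+2\alpha)w\mathbb B,\ (1+\alpha)w\big)&\text{on }W,\\ \big((1-\delta)(R\cap\delta^{-1}r\mathbb B),\ r\big)&\text{off }W.\end{cases}$$

Then $R_\delta\subset R$. The data $G,R_\delta,r_\delta$ satisfy (1.2) on $\epsilon_\delta\bar{\mathbb B}$, with ratio
$$\max\Big\{\frac{\gamma}{1-\delta},\ \frac{1+\alpha}{1+2\alpha}\Big\}<1.$$

They also satisfy (1.1), with a constant multiple of $k$ as rank. On $W$ this is Lemma 4.4(c). Off $W$, take $u\in F(t,x)\cap R_\delta(t)$. Convexity gives $u+\delta r\bar{\mathbb B}\subset R$, so (H4)′ applies when $k|x-x'|\le\delta r$. In the remaining case,
$$d_{F(t,x')}(u)\le|u|+r\le2\delta^{-2}k|x-x'|.$$

**Step 3: the modification is not seen.** Let $x$ be a $G$-trajectory with $\|x\|_{L^\infty}\le\epsilon_\delta$, $\dot x\in R_\delta$ a.e., and $x(\tau)\in D(\tau)$ for all $\tau\in Z$. We claim that $x$ is an $F$-trajectory.

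For a.e. $t\in I_\delta(\tau)$, the definition of $D(\tau)$ gives $\hat\rho(t,x(\tau))\le r(t)$. Lemma 4.3(a) gives $\hat\rho(t,x(\tau))\le\sigma k(t)$. So $\hat\rho(t,x(\tau))\le b(t)$. Since $|\dot x|\le\kappa w$ on this interval, (4.1) yields $|x(t)-x(\tau)|\le\kappa^2a(t)$. Consequently
$$\hat\rho(t,x(t))\le b(t)+\kappa^2k(t)a(t)=w(t)<\gamma^{-1}r(t).$$
Thus $\rho(t,x(t))\le w(t)$, and Lemma 4.4(a) proves the claim.

It follows that $\bar x$ is a $W^{1,1}$ local minimizer w.r.t. $R_\delta$ for the problem with dynamics $G$ and the added constraints $x(\tau)\in D(\tau)$. Apply Lemma 4.2 to this problem.

For a.e. $t$, the multifunctions $G(t,\cdot)$ and $F(t,\cdot)$ agree near $0$. Indeed, on $W$ we have $\rho(t,x)\le w(t)$ whenever $k(t)|x|\le w(t)$. Their graphs therefore have the same normal cone at $(0,0)$. We obtain multipliers satisfying (i)–(iii), (v) and (vi) for the original problem, and (iv) with $R_\delta$ in place of $R$.

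**Step 4: passage to the limit.** Take $\delta_i\downarrow0$, with corresponding multipliers. By (H4)′, $F(t,\cdot)$ has the Aubin property at $(0,0)$ with constant $k(t)$. The Mordukhovich criterion [13, Thm. 9.40] gives

$$(\eta,\pi)\in N_{\operatorname{Gr}F(t,\cdot)}(0,0)\quad\Longrightarrow\quad|\eta|\le k(t)|\pi|.\tag{4.2}$$

Hence $|\dot p_i|\le(1+k_h)k$, a bound independent of $i$. Along a subsequence, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, $\lambda_i\to\lambda$, $\zeta_{\tau,i}\to\zeta_\tau$ and $\mu_i\to\mu$ weakly\*. The measures are nonnegative, so their masses converge and (i) is preserved.

The multifunction $t\mapsto\partial_x^>h(t,0)$ is bounded, with convex values and closed graph. By [14, Prop. 9.2.1], we may therefore also assume that $m_i\mu_i\to m\mu$ weakly\*, with $m$ and $\mu$ satisfying (v). Then $q_i(t)\to q(t)$ at $t=T$ and at every $t$ that is not an atom of $\mu$. Conditions (iii) and (vi) follow by closedness.

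By (4.2), the right side of (ii) is a locally bounded multifunction of $q$, with convex values and closed graph. Mazur's lemma therefore gives (ii) in the limit.

Finally, let $t\notin Z$. Since $R(t)$ is open, each of its points belongs to $R_{\delta_i}(t)$ for all large $i$. This gives (iv). ∎

### Proof of Cor. 2.2

We verify (H4)′ with $\epsilon/2$ in place of $\epsilon$. The argument is a local form of the passage from bounded slope to pseudo-Lipschitz continuity in [5, 6].

Fix $t$ and take $x,x',u$ as in (H4)′. Put $d=|x-x'|$ and $x_\theta=x+\theta(x'-x)$. For $k'>k$ close to $k$, we still have $u+k'd\bar{\mathbb B}\subset R$. Since the graph is closed, there is a largest $\theta\in[0,1]$ for which $F(x_\theta)$ contains a point $u^*$ with $|u^*-u|\le k'\theta d$.

This point lies in $R$. By the slope condition and [13, Thm. 9.40], $F$ has the Aubin property at $(x_\theta,u^*)$ with constant $k'$. If $\theta<1$, we could therefore increase $\theta$. So $\theta=1$, and letting $k'\downarrow k$ gives (H4)′. ∎

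### Proof of Thm. 2.4

If (a) fails, Examples 4 and 5 disprove (b) and (c), with data of the stated form. Assume now that (a) holds.

*Proof of (b).* Let $Z_k$ be the set of times near which $k$ is not essentially bounded. It is closed, and it is discrete by (a), so it is finite. Choose a finite $C\ge0$ with $c\le C$ on $Z_k$. For every constant $r\in(0,R_0)$, (H5)′ holds with $\gamma=r/R_0$, and Lemma 4.3(d) gives $Z\subset Z_k$. Since $\nu\le c$, condition (N) holds whenever $r<R_0/(1+C)$. Thm. 2.1 applies.

*Proof of (c).* Take $r=R_0/2$ and $\gamma=\frac12$. Fix $\tau$, and choose $C$ with $|t-\tau|k(t)\le C$ a.e. near $\tau$. Use traversability with $\eta=r/(1+C)$. Reduce $\delta$ so that this bound on $k$ holds on $I_\delta(\tau)$ and the trajectories stay in $\epsilon\bar{\mathbb B}$.

For $\xi\in\delta\mathbb B$, let $x$ be the corresponding trajectory. By Lemma 4.3(a), for a.e. $t\in I_\delta(\tau)$,
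$$\hat\rho(t,\xi)\le\hat\rho(t,x(t))+k(t)|x(t)-\xi|\le\eta+C\eta=r.$$
So $\tau$ is not singular. Thus $Z=\emptyset$, and Thm. 2.1 gives (i)–(v) without jumps. ∎

## References

[1] J. A. Becerril and K. L. Cortez. *Nondegeneracy conditions for control problems with nonregular mixed constraints.* arXiv:2608.13834, 2026.

[2] J. A. Becerril and M. d. R. de Pinho. *Optimal control with nonregular mixed constraints: an optimization approach.* SIAM J. Control Optim. 59, 2021.

[3] P. Bettiol, A. Boccia and R. B. Vinter. *Stratified necessary conditions for differential inclusions with state constraints.* SIAM J. Control Optim. 51, 2013, pp. 3903–3917.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[5] F. H. Clarke. *Necessary Conditions in Dynamic Optimization.* Mem. Amer. Math. Soc. 173, 2005.

[6] F. H. Clarke. *A general theorem on necessary conditions in optimal control.* Discrete Contin. Dyn. Syst. 29, 2011, pp. 485–503.

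[7] F. H. Clarke and M. d. R. de Pinho. *Optimal control problems with mixed constraints.* SIAM J. Control Optim. 48, 2010, pp. 4500–4524.

[8] F. H. Clarke and R. B. Vinter. *Optimal multiprocesses.* SIAM J. Control Optim. 27, 1989, pp. 1072–1091.

[9] A. V. Dmitruk and N. P. Osmolovskii. *Local minimum principle for an optimal control problem with a nonregular mixed constraint.* arXiv:2202.01707, 2022.

[10] A. D. Ioffe. *On generalized Bolza problem and its application to dynamic optimization.* J. Optim. Theory Appl. 182, 2019, pp. 285–309.

[11] A. Li and J. J. Ye. *Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints.* arXiv:1512.00953, 2015.

[12] M. Nagumo. *Eine hinreichende Bedingung für die Unität der Lösung von Differentialgleichungen erster Ordnung.* Japan. J. Math. 3, 1926, pp. 107–112.

[13] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

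[14] R. B. Vinter. *Optimal Control.* Birkhäuser, Boston, 2000.
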